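# The Value of a Second Generator in Centrally Committed Electricity Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a firm that offers $m$ generators into a centrally committed electricity market with marginal prices and make-whole payments. The market has one node, uncoupled hours, no minimum output levels and, unless stated otherwise, no offer ceiling. We determine the firm's optimal expected profit for any horizon and demand distribution, provided that all generators are identical, the firm is smaller than demand, and its rivals offer at cost and can serve demand alone. One generator earns nothing. If demand modulo generator capacity is uniformly distributed, the optimal expected profit per hour is $m-1$ times a generator's fixed cost. This profit needs no foresight and does not depend upon the number of rivals. Under adverse tie-breaking, it falls to zero if make-whole payments are removed.

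We prove three further results. If rivals have unequal capacities and a common energy offer, the highest average price that one sufficiently large generator can induce with foresight has an exact Pareto tail that does not depend upon the horizon. This holds for independent demands with a common density that is constant on each merit-order step. For one hour with known demand and many small identical multi-generator firms, we find all pure-strategy equilibrium prices under a specified tie-breaking rule. None is competitive. Finally, with arbitrary costs the firm's problem is strongly NP-hard, even if capacities are equal.

*Keywords:* OR in energy, bi-level optimization, market power, unit commitment, make-whole payment

## 1. Introduction

In a centrally committed electricity market, each generator submits an energy offer and a fixed-cost offer to a market operator (MO). The MO uses both to decide which generators run, but only the marginal generator's energy offer enters the price. Generators that fail to recover their offered costs at this price receive make-whole payments. O'Neill et al. (2005) analyze such marginal prices, and Gribik et al. (2007) propose convex-hull prices as an alternative.

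Several works examine the incentives that this design creates. Sioshansi and Nicholson (2011) derive single-period equilibria for a symmetric duopoly, and Duggan, Jr. and Sioshansi (2019) do so for a symmetric oligopoly. Kozanidis et al. (2013) and Kostarelou and Kozanidis (2021) develop algorithms that optimize a producer's energy offers. Byers and Eldridge (2023) show by simulation that generators can learn to profit from understating their costs. Sun and Wu (2020) study colluding equal-capacity generators, but under convex-hull pricing.

Our starting point is the work of Jiang and Sioshansi (2024), who optimize a two-part offer that remains in force for multiple hours. In their examples, make-whole payments weaken the firm's incentive to raise the uniform price. They give each firm one generator and describe this as a matter of notation. We ask whether that restriction is innocuous.

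It is not. A marginal generator is paid its offered cost, so in a given hour it is indifferent to how that cost is split between the two parts of its offer. An owner of other generators is not indifferent, because the split determines the price. Using a small high-priced quantity to set the price is the familiar "hockey-stick" strategy (Hurlbut et al., 2004), which works when supply is scarce. Here no scarcity is needed. The MO accepts an arbitrarily high energy offer if doing so avoids committing a rival to serve a sliver of load.

This paper makes four contributions. To our knowledge, none has a counterpart in the literature on this market design.

1. We solve the problem of a small firm with any number of generators and any beliefs about demand, when generators are identical and abundant rivals offer at cost. With uniformly distributed residual demands, all but one of the firm's generators can recover their fixed costs twice in expectation: once through make-whole payments and once through rare price spikes.
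2. We allow unequal capacities and arbitrary rival offers, assuming independent demands with a common step density and a price-setting generator that is as large as any other. That generator can lift the expected price exactly to the expected convex-hull price. With foresight, the average price that it can induce obeys Pareto bounds that do not depend upon the horizon.
3. We characterize the pure-strategy equilibrium prices of a one-hour market with known demand and many small identical multi-generator firms, when ties favor low fixed-cost offers.
4. We prove that the equal-capacity problem with arbitrary costs and arbitrarily many generators is strongly NP-hard.

Section 2 gives the model. Sections 3–6 develop the four contributions in turn, with one proof deferred to the appendix. Section 7 gives an example and Section 8 discusses implications and limitations.

## 2. Model Assumptions and Formulation

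### 2.1. Model of the Market

Let $\mathcal G$ be the set of generators and $\mathcal T=\{1,\dots,T\}$ the set of hours. Except in Section 4, every generator has capacity $K$. Generator $j$ has variable cost $c_j^v\ge0$ and hourly fixed cost $c_j^f\ge0$. Its offer, $(b_j^v,b_j^f)\ge0$, applies to all hours, and we write $B_j(x)=b_j^vx+b_j^f$. There is no offer ceiling unless we state one. Given demands $D_t$, the MO chooses outputs and commitments to solve:

$$\min\ \sum_{j\in\mathcal G,\,t\in\mathcal T}\left(b_j^vx_{j,t}+b_j^fu_{j,t}\right)\tag{1}$$

$$\text{s.t. }\sum_{j\in\mathcal G}x_{j,t}=D_t;\ \forall t\in\mathcal T\tag{2}$$

$$0\le x_{j,t}\le Ku_{j,t},\quad u_{j,t}\in\{0,1\};\ \forall j\in\mathcal G,\ t\in\mathcal T.\tag{3}$$

The following assumption collects Assumptions 4–6 of Jiang and Sioshansi (2024), without fixing a tie-breaking rule.

**Assumption 1.** *For all $t$, $D_t=(q_t+s_t)K$, where $q_t$ is an integer and $s_t\in(0,1)$. The MO selects an optimal solution in which, during hour $t$, $q_t$ inframarginal generators produce $K$, one marginal generator produces $s_tK$, and the others are uncommitted. The price, $\eta_t$, is the marginal generator's energy offer.*

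We call such a solution *admissible* and call $s_t$ the residual demand. Any optimum can be made admissible by loading the committed generators in order of their energy offers and decommitting those that produce nothing.

**Lemma 1.** *In an admissible solution, every hour-$t$ inframarginal generator has $b_j^v\le\eta_t$. If $\eta_t>0$, every generator that offers $(0,0)$ is inframarginal during hour $t$.*

*Proof.* A generator that violates either statement can exchange roles with the marginal generator, which reduces (1). ∎

### 2.2. Model of the Firm

The firm owns a set, $\mathcal F\subset\mathcal G$, of $m$ generators. The other generators are its rivals. Make-whole payments are computed for each generator over the whole horizon. Thus, the firm's profit is:

$$\sum_{j\in\mathcal F}\left[\max\left\{\sum_t\eta_tx_{j,t},\ \sum_t\left(b_j^vx_{j,t}+b_j^fu_{j,t}\right)\right\}-\sum_t\left(c_j^vx_{j,t}+c_j^fu_{j,t}\right)\right].\tag{4}$$

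The firm knows its rivals' offers and the joint distribution of the demands. The MO observes the realized demands. Known demands are a special case.

We let $\Pi^+$ denote the supremum of expected profit over the firm's offers if the MO selects the admissible solution that is best for the firm, as Jiang and Sioshansi (2024) assume. We let $\Pi^-$ denote the supremum if the MO selects the worst one. The corresponding values without make-whole payments, for which the maximum in (4) is replaced by its first argument, are $\Pi_0^+$ and $\Pi_0^-$.

## 3. Optimal Offers Against Competitive Rivals

We begin with a setting in which market power should be least likely.

**Assumption 2.** *All generators have the same costs, $(c^v,c^f)$, with $c^f>0$. Rivals offer at cost, and $mK<D_t<|\mathcal G\setminus\mathcal F|K$ for all $t$.*

For $\rho\in(0,1]$, and with $y^+=\max\{y,0\}$, we define:

$$N(\rho)=|\{t:s_t\le\rho\}|,\qquad L(\rho)=\sum_t\left(1-\frac{s_t}{\rho}\right)^+.$$

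In this section's lemmata and proofs, we measure output in units of $K$ and money in units of $c^f$. We also subtract $c^v$ from all variable costs, energy offers, and prices, which shifts (1) by a constant and leaves (4) unchanged. In these *normalized units*, $K=1$, every generator's true cost is $(0,1)$, and energy offers may be negative. We define:

$$z_j=B_j(1),\qquad \ell_j(s)=\max\{z_j,1\}-b_j^v(1-s),\qquad \phi(s)=\min_{j\in\mathcal G}\ell_j(s).$$

Each rival has $z_j=1$ and $\ell_j\equiv1$. The next lemma shows that the MO's choice depends upon demand only through the residual.

**Lemma 2.** *Under Assumptions 1 and 2, a committed set, $S$, of $q_t+1$ generators with marginal generator $\mu\in S$ is optimal for hour $t$ if and only if (i) $\ell_\mu(s_t)=\phi(s_t)$, (ii) $S$ contains every $j$ with $z_j<1$, and (iii) $S\setminus\{\mu\}$ contains no $j$ with $z_j>1$. Some optimal $S$ contains every $j\in\mathcal F$ with $z_j\le1$.*

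*Proof.* The hour-$t$ cost is:

$$\sum_{j\in S}z_j-b_\mu^v(1-s_t)=q_t+\ell_\mu(s_t)+\sum_{j\in S\setminus\{\mu\}}(z_j-1)^+-\sum_{j\in S}(1-z_j)^+.$$

Conditions (i), (iii), and (ii), respectively, say that each of the last three terms is as small as possible. They can hold simultaneously. Indeed, because $m+1\le q_t+1\le|\mathcal G\setminus\mathcal F|$, for any $\mu$ we can form $S$ from $\mu$, all $j\in\mathcal F$ with $z_j\le1$, and rivals. ∎

We show now that the firm's $2m$-dimensional problem reduces to choosing one number.

**Proposition 1.** *Under Assumptions 1 and 2, for every $m\ge1$ and every joint distribution of the demands:*

$$\Pi^-=c^f\sup_{0<\rho\le1}\mathbb E\left[(m-1)\left(\frac{N(\rho)}{\rho}-T\right)^+-L(\rho)\right]\tag{5}$$

$$\Pi_0^-=c^f\left(\sup_{0<\rho\le1}\mathbb E\left[(m-1)\left(\frac{N(\rho)}{\rho}-T\right)-L(\rho)\right]\right)^+\tag{6}$$

$$\Pi^+=\Pi_0^+=c^f\sup_{0<\rho\le1}\mathbb E\left[(m-1)\left(\frac1\rho-1\right)N(\rho)-L(\rho)\right].\tag{7}$$

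*All four values are zero if $m=1$. Any positive value is approached by offering one generator at $(c^v+c^f/(\rho K),0)$ and the others at $(c^v,(1-\epsilon)c^f)$, with $\epsilon\downarrow0$ for (5) and (6) and $\epsilon=0$ for (7).*

*Proof.* Because $\mathbb E L(\rho)\to0$ as $\rho\downarrow0$, the right-hand sides are non-negative, and they vanish if $m=1$. We show first that they bound the profit of any offers.

*Step 1: Prices.* On $[0,1]$, $\phi$ is concave and piecewise linear, with $\phi\le1=\phi(1)$. Hence it is non-decreasing. Moreover, $\phi(0)\ge0$, because $\ell_j(0)\ge b_j^f$. Therefore:

$$\phi(s)=\phi(0)+\sum_k\alpha_k\min\{s/\rho_k,1\},\qquad \alpha_k\ge0,\qquad \sum_k\alpha_k=1-\phi(0)\le1.$$

Here the $\rho_k$ are the kinks of $\phi$ together with $1$, and $\alpha_k/\rho_k$ is the drop in slope at $\rho_k$, taking the slope beyond $1$ to be zero. These numbers do not depend upon the demands.

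By Lemma 2, $\eta_t$ is the slope of a line that lies above $\phi$ and touches it at $s_t$. Thus, $\eta_t$ is at most the left derivative of $\phi$ at $s_t$. With $\delta_t=1-\phi(s_t)\ge0$, we obtain:

$$\eta_t-1\le\sum_k\alpha_k\left(\frac{\mathbf 1[s_t\le\rho_k]}{\rho_k}-1\right),\qquad\sum_t\delta_t=\sum_k\alpha_kL(\rho_k).\tag{8}$$

*Step 2: Profits.* For $j\in\mathcal F$ that is committed during hour $t$, let $e_{j,t}=\eta_tx_{j,t}-1$ be its margin at the market price and $o_{j,t}=B_j(x_{j,t})-1$ its margin at its own offer. Its profit is the larger of $\sum_te_{j,t}$ and $\sum_to_{j,t}$. Lemma 2 gives the following.

- If $j$ is inframarginal, then $z_j\le1$, $e_{j,t}=\eta_t-1$, and $o_{j,t}\le0$.
- If $j$ is marginal, then $e_{j,t}\le o_{j,t}\le\ell_j(s_t)-1=-\delta_t$. If also $z_j\le1$, then $\delta_t=\eta_t(1-s_t)$, so $e_{j,t}=\eta_t-1-\delta_t$.
- If a rival is marginal, then $\delta_t=0$.

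Let $h$ be the number of $j\in\mathcal F$ with $z_j\le1$. In every admissible solution, with or without make-whole payments, profit is at most:

$$h\sum_t(\eta_t-1)^+-\sum_t\delta_t.\tag{9}$$

By Lemma 2, some admissible solution commits these $h$ generators during every hour. In that solution, profits with and without make-whole payments are at most, respectively:

$$h\Big(\sum_t\eta_t-T\Big)^+-\sum_t\delta_t\qquad\text{and}\qquad h\Big(\sum_t\eta_t-T\Big)-\sum_t\delta_t.\tag{10}$$

If $h=m$, all energy offers are at most $1$, so $\eta_t\le1$ for all $t$. Thus, $h$ can be replaced by $m-1$ in (9) and in the first bound of (10). The second bound of (10) has non-positive expectation unless $\mathbb E\sum_t\eta_t>T$. In that case $h\le m-1$, and the same replacement is valid in expectation.

Now substitute (8) and use the subadditivity of $y\mapsto y^+$. Expected profit is at most the $\alpha_k$-weighted sum of the relevant expectations in (5)–(7), evaluated at the $\rho_k$. Because $\sum_k\alpha_k\le1$, the upper bounds follow.

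*Step 3: Attainment.* Take $\rho<1$ that is not an atom of any $s_t$. Offer one generator at $(1/\rho,0)$ and the others at $(0,1-\epsilon)$. By Lemma 2, the first generator is marginal and sets the price $1/\rho$ if $s_t<\rho$. If $s_t>\rho$, it is uncommitted and the price is zero. Its profit is $-L(\rho)$.

If $\epsilon>0$, the firm's other generators are always committed. Each earns $\max\{N(\rho)/\rho-T,-\epsilon T\}$ with make-whole payments and $N(\rho)/\rho-T$ without them. If $\epsilon=0$, it is admissible to commit them exactly when $s_t<\rho$, and then each earns $(1/\rho-1)N(\rho)$.

The expectations in (5)–(7) are right-continuous in $\rho$, which covers atoms. They are non-positive at $\rho=1$, and the firm secures zero by offering every generator at $(0,2)$. ∎

The decomposition in Step 1 parallels the standard proof that a single posted price is an optimal selling mechanism (Riley and Zeckhauser, 1983). Next, we apply Proposition 1 to a firm that cannot predict residual demands at all.

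**Corollary 1.** *Under Assumptions 1 and 2, suppose that each $s_t$ is uniform on $(0,1)$, with arbitrary dependence between hours. Then:*

$$\Pi^-=\Pi^+=(m-1)c^fT,\qquad\Pi_0^-=0.$$

*With offer ceilings $\bar b^v>c^v+c^f/K$ and $\bar b^f\ge c^f$, and with $\rho_0=c^f/(K(\bar b^v-c^v))$, we have:*

$$\Pi^-\ge c^fT\left[(m-1)(1-T\rho_0)-\rho_0/2\right].\tag{11}$$

*Proof.* We have $\mathbb EN(\rho)=T\rho$ and $\mathbb EL(\rho)=T\rho/2$, which evaluate (6) and (7). Because $N(\rho)/\rho-T$ has mean zero:

$$T\ge\mathbb E\left(T-\frac{N(\rho)}\rho\right)^+=\mathbb E\left(\frac{N(\rho)}\rho-T\right)^+\ge T\Pr\{N(\rho)=0\}\ge T(1-T\rho).$$

Letting $\rho\downarrow0$ evaluates (5). The offers with $\rho=\rho_0$ respect the ceilings and give (11). ∎

Under these offers, price spikes are rare, but their expected value equals a generator's fixed cost. On almost every day there is no spike, and the make-whole payment covers the same fixed cost again.

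Inframarginal rivals receive the spikes as well. Suppose that $q_t$ is independent of $s_t$, and add the offered costs on days without a spike to the energy payments on days with one. In the limit, customers pay in expectation at least $c^f\sum_t\mathbb E[2q_t+1]$ above variable cost, compared to $c^f\sum_t\mathbb E[q_t+1]$ under truthful offers. True production cost is unchanged.

We turn to a firm that knows the demands, for which we need the following identity.

**Lemma 3** (Daniels, 1945; Simes, 1986). *If $U_{(1)}\le\dots\le U_{(T)}$ are the order statistics of $T$ independent uniform variables on $(0,1)$ and $\beta\in[0,1]$, then $\Pr\{U_{(k)}\le k\beta/T\text{ for some }k\}=\beta$.*

**Corollary 2.** *Under Assumptions 1 and 2, with known demands, (5)–(7) can be evaluated in $O(T\log T)$ operations. Suppose that the $s_t$ are drawn independently and uniformly, and that demands are revealed before the firm offers. If $m\ge2$, then $\Pi^+$ and $\Pi^-$ have infinite means for every $T$. As $T\to\infty$, they satisfy:*

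$$\frac{\Pi^+}{c^fT}\to(m-1)\Lambda,\qquad\frac{\Pi^-}{c^fT}\to(m-1)(\Lambda-1)$$

*in distribution, where $\Pr\{\Lambda>\lambda\}=1/\lambda$ for $\lambda\ge1$.*

*Proof.* The expressions in (5)–(7) are non-increasing in $\rho$ wherever $N$ is constant. Thus, it suffices to compare zero with their values at $\rho=s_t$, $t\in\mathcal T$, which requires one sort and running sums.

Let $\Lambda_T=\max_\rho N(\rho)/(T\rho)=\max_kk/(Ts_{(k)})$. By Lemma 3, $\Lambda_T$ has the law of $\Lambda$. Let $\rho^*$ be a maximizer and $F=N(\rho^*)/T\le1$. Because $0\le L\le N$:

$$0\le(m-1)\Lambda_T-\frac{\Pi^+}{c^fT}\le mF,\qquad0\le(m-1)(\Lambda_T-1)-\frac{\Pi^-}{c^fT}\le F.$$

This gives the infinite means. By the Glivenko–Cantelli theorem, $F\cdot(1-1/\Lambda_T)=F-\rho^*\to0$ almost surely. Because $1-1/\Lambda_T$ is uniform on $(0,1)$ for every $T$, $F\to0$ in probability. ∎

## 4. Rivals with Arbitrary Capacities and Offers

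We show now that the price effect does not depend upon generators being identical. We single out one of the firm's generators, $\sigma$, and hold all other offers fixed. The following assumption replaces Assumptions 1 and 2.

**Assumption 3.** *Generator $\sigma$ has capacity $K$. The other generators, $1,\dots,n$, have capacities $K_j\le K$ and are indexed so that $a_j=b_j^v+b_j^f/K_j$ is non-decreasing. Let $Y_k=K_1+\dots+K_k$ and $Y_0=0$. The demands are independent, with a common density on $(0,Y_n)$ that is constant on each interval $(Y_{k-1},Y_k)$. The price is the energy offer of a partly loaded generator in an optimal solution.*

For given offers, the least cost of serving demand is a minimum of finitely many piecewise-linear dispatch costs. Except at finitely many demands, it is differentiable and its derivative is the price.

We let $C(D)$ and $\eta^0(D)$ denote the least cost and price without $\sigma$. The convex-hull price, $a(D)$, equals $a_k$ on $(Y_{k-1},Y_k)$. We define:

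$$J=\mathbb E\left[a(D_t)-\eta^0(D_t)\right],$$

and let $v_{\min}$ and $v_{\max}$ be the least and greatest of $b_1^v,\dots,b_n^v$.

**Proposition 2.** *Under Assumption 3, the following hold for any tie-breaking rule.*

*(i) For every $v>a_n$, offering $\sigma$ at $(v,0)$ raises each hour's expected price by exactly $J$.*

*(ii) Suppose that, without $\sigma$, generator $j$ runs at capacity in every optimal solution for every demand in the closed support of the density. As $v\to\infty$, the increase in its expected total payment, including make-whole payments, tends to $K_jJT$. The probability that $\sigma$ produces tends to zero.*

*(iii) Let $A$ be the supremum of the average price, $T^{-1}\sum_t\eta_t$, over offers for $\sigma$ that are chosen after demands are revealed. For every $T$ and every $\pi>a_n$:*

$$\frac{J}{\pi-v_{\min}}\le\Pr\{A>\pi\}\le\frac{J}{\pi-v_{\max}}.\tag{12}$$

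*(iv) We have $J>0$ if, for some interval $(Y_{k-1},Y_k)$ of positive probability, every generator with $a_j\ge a_k$ has $b_j^f>0$.*

*Proof.* Let $\hat C(D)=\int_0^Da(y)\,dy$. Because $B_j(x)\ge a_jx$ on $[0,K_j]$, we have $C\ge\hat C$, with equality at each $Y_k$.

Fix $v>a_n$ and $D\in[Y_{k-1},Y_k]$. For $y<Y_{k-1}$ we have:

$$C(y)\ge C(Y_{k-1})-a_n(Y_{k-1}-y)>C(Y_{k-1})-v(Y_{k-1}-y).$$

Thus, with energy offer $v$, $\sigma$ never produces more than $D-Y_{k-1}$. For $D<Y_k$ this is less than $K$, so $\sigma$ sets the price whenever it produces. With the offer $(v,0)$, the least cost on this interval is:

$$C_v(D)=\min_{Y_{k-1}\le y\le D}\left[C(y)+v(D-y)\right].$$

Least cost is non-decreasing in demand, and $C_v(D')\le C_v(D)+v(D'-D)$ for $D\le D'\le Y_k$. Hence $C_v$ is Lipschitz on the interval. Because $\hat C\le C_v\le C$, it agrees with $\hat C$ at both endpoints. Therefore the price, $C_v'$, averages to $a_k$ over the interval, which proves (i).

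Next, define:

$$\theta(D)=\sup_{0<x\le\min\{K,D\}}\frac{C(D)-C(D-x)}{x}.$$

With energy offer $v$, $\sigma$ can produce only if $v\le\theta(D)$. It must produce if $v<\theta(D)$ and its fixed-cost offer is zero. If it does not produce, the price is $\eta^0(D)\in[v_{\min},v_{\max}]$. Thus, (i) gives:

$$(v-v_{\max})\Pr\{\theta>v\}\le J\le(v-v_{\min})\Pr\{\theta\ge v\}.$$

Taking one-sided limits in $v$, for all $v>a_n$ we have:

$$\frac J{v-v_{\min}}\le\Pr\{\theta>v\}\le\Pr\{\theta\ge v\}\le\frac J{v-v_{\max}}.\tag{13}$$

For (ii), generators $1,\dots,n$ serve some load in $[Y_{k-1},D]$ at least cost, so $j$ remains at capacity. Its offered cost, $TB_j(K_j)$, is unchanged. Its energy revenue rises by some $\Delta\ge0$, and $\mathbb E\Delta=K_jJT$ by (i). Hence its payment rises by an amount between $\Delta-TB_j(K_j)\mathbf 1[\Delta>0]$ and $\Delta$. We can have $\Delta>0$ only if $\sigma$ produces, which by (13) has probability at most $TJ/(v-v_{\max})$. This proves (ii).

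For (iii), let $\theta_{[k]}$ be the $k$th largest of the $\theta(D_t)$. For $w\in\{v_{\min},v_{\max}\}$, let $E_w$ be the event that:

$$\theta_{[k]}>w+\frac{T(\pi-w)}k\quad\text{for some }k.$$

On $E_{v_{\min}}$, an offer $(v,0)$ with $v$ just below $\theta_{[k]}$ sets at least $k$ prices, and so $A>\pi$. Conversely, an offer that yields an average price above $\pi$ has $v>a_n$ and produces during some number, $k\ge1$, of hours. Then $\theta_{[k]}\ge v$ and $\pi<v_{\max}+k(v-v_{\max})/T$, so $E_{v_{\max}}$ occurs.

By (13), a single $\theta(D_t)$ exceeds the $k$th threshold of $E_w$ with probability at least $kJ/(T(\pi-w))$ if $w=v_{\min}$, and at most this value if $w=v_{\max}$. Represent the $\theta(D_t)$ as a non-increasing function of independent uniform variables. Lemma 3 then gives (12), the upper bound being trivial if it exceeds one.

For (iv), $C$ and $\hat C$ have equal increments over each interval. Hence $J$ is a density-weighted sum of the upward jumps of $C$, and it suffices to show that $C$ jumps just after $Y_{k-1}$. Consider serving $Y_{k-1}$ with a commitment whose capacity exceeds $Y_{k-1}$. Some committed generator, $j$, is below capacity. If $b_j^f>0$, the cost exceeds $\sum_ia_ix_i\ge\hat C(Y_{k-1})$. If $b_j^f=0$, then $a_j<a_k$ and some generator with index at least $k$ produces, so $\sum_ia_ix_i>\hat C(Y_{k-1})$. There are finitely many commitments, which gives the jump. ∎

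If generators $1,\dots,n$ share one energy offer, the two bounds in (12) coincide. The tail of $A$ is then exactly Pareto, and capacities and fixed-cost offers affect it only through $J$ and the threshold $a_n$.

The argument for (13) adapts the rising-sun lemma of Riesz (1932). Part (i) is related to the finding of Stevens et al. (2026) that convex financial offers reduce side payments. Part (ii) shows that a very high convex offer behaves differently: it adds $J$ to the expected price while leaving the make-whole payments of always-inframarginal generators almost intact.

## 5. Nash Equilibria with Multi-Generator Firms

We return to Assumption 1 and allow every firm to behave strategically.

**Assumption 4.** *There is one hour, with known demand $qK+r$, where $0<r<K$. Each of $n\ge q+3$ firms owns $m\le q$ generators, all with costs $(c^v,c^f)$, where $c^f>0$. Among admissible solutions, the MO minimizes the sum of accepted fixed-cost offers and breaks remaining ties by any fixed rule.*

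If $m=1$, Proposition 1 shows that truthful offers form an equilibrium, with price $c^v$ and zero profits. A second generator eliminates this outcome.

**Proposition 3.** *Under Assumptions 1 and 4 with $m\ge2$, $\eta$ is the price in some pure-strategy Nash equilibrium if and only if:*

$$c^v+\frac{mc^f}{(m-1)K+r}\le\eta\le c^v+\frac{c^f}r.\tag{14}$$

The appendix gives the proof. The lower limit in (14) is the average cost of a firm that runs all of its generators, one of which is marginal. The upper limit is the average cost of the marginal generator. Neither depends upon $n$. Multiplying the lower limit by demand shows that, in every pure-strategy equilibrium, settlement cost exceeds production cost by at least:

$$(q+1-m)\,c^f\,\frac{K-r}{(m-1)K+r}.$$

For fixed $m$ and $r$, this excess grows linearly with market size.

## 6. Computational Complexity with Arbitrary Costs

With known demands, Corollary 2 solves the identical-cost problem by sorting. Unless P = NP, equal capacities alone do not permit any polynomial-time method.

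**Proposition 4.** *Under Assumption 1, with known demands, arbitrary costs and rival offers, and $m$ as part of the input, computing $\Pi^+$ or $\Pi^-$ is strongly NP-hard.*

*Proof.* We reduce from 3-Partition, which is strongly NP-complete (Garey and Johnson, 1979). An instance consists of $m=3g$ integers, $n_j\in(M/4,M/2)$, that sum to $gM$. It asks whether they can be split into $g$ groups that each sum to $M$. By scaling, we assume that $n_j\ge3$.

Let $K=g(M+1)$, and let $\mathcal D$ contain the integers in $(0,K)$ that are not multiples of $M+1$. Thus, $\mathcal D$ consists of $g$ separated runs of $M$ integers. Create one hour with demand $d$ for each $d\in\mathcal D$.

Define $G(x)=M^2+2Kx-x^2$. For each $d\in\mathcal D$, create a rival that offers $(2(K-d),M^2+d^2)$, which is the tangent to $G$ at $d$. The cheapest rival therefore serves demand $d$ for $G(d)$. The firm's generator $j$ has costs $(0,M^2-\kappa_j)$, where $\kappa_j=\binom{n_j}2-1$.

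Exactly one generator runs during each hour, and it is paid its offer. Suppose that the firm's generator $j$ serves the set, $S_j$, of demands. If $S_j\ne\emptyset$, then $B_j\le G$ at its smallest and largest elements, so:

$$G(d)-B_j(d)\ge(d-\min S_j)(\max S_j-d);\ \forall d\in S_j.$$

Hence the firm's profit is at most the integer:

$$\sum_{j}\sum_{d\in S_j}\left[2Kd-d^2+\kappa_j-(d-\min S_j)(\max S_j-d)\right].\tag{15}$$

If $|S_j|=k$, the products in (15) sum over $S_j$ to at least $\sum_{i=0}^{k-1}i(k-1-i)=\binom k3$. For $k\ge3$, equality requires that $S_j$ consist of consecutive integers. The function $k\mapsto\kappa_jk-\binom k3$ has increments $\kappa_j-\binom k2$, so its unique maximizer is $n_j$. Because $2Kd-d^2>0$, (15) is at most:

$$W=\sum_{d\in\mathcal D}(2Kd-d^2)+\sum_j\left[\kappa_jn_j-\binom{n_j}3\right].$$

Equality requires that the $S_j$ partition $\mathcal D$ into blocks of $n_j$ consecutive integers, which solves the instance. Thus, $\Pi^-\le\Pi^+\le W-1$ if the instance has no solution.

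Conversely, a solution gives such blocks. For a block with endpoints $d_1$ and $d_2$, offer $(2K-d_1-d_2,\ M^2+d_1d_2-\epsilon)$, where $0<\epsilon<1$. Then $B_j(d)-G(d)=(d-d_1)(d-d_2)-\epsilon$, which is negative on the block and positive at all other integers. The admissible solution is unique and yields profit $W-\epsilon|\mathcal D|$. Hence $\Pi^-=\Pi^+=W$. ∎

## 7. Numerical Example

We take $K=20$ MW, $c^v=\$5$/MWh, and $c^f=\$10$/hour, which are the data of one generator in the example of Jiang and Sioshansi (2024). We add 200 MW to their demands, which gives 225, 234, and 238 MW and residual demands of $0.25$, $0.7$, and $0.9$. At least 12 rivals offer at cost.

A one-generator firm earns nothing. For a two-generator firm, (5) and (7) are maximized at $\rho=0.25$, giving $\Pi^-=\$10$ and $\Pi^+=\$30$. The firm offers one generator at just under \$7/MWh with no fixed cost. This generator serves the last 5 MW during hour 1 and sets the price for all 225 MW.

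Suppose instead that there are 24 hours and that the firm regards each residual demand as uniform. By Corollary 1, the two-generator firm's optimal expected profit is \$240 per day. By (11), it can secure more than \$237 under a \$1000/MWh ceiling and more than \$209 under a \$100/MWh ceiling. Adding rivals changes none of these numbers.

## 8. Concluding Remarks

This paper shows that the number of generators per firm is a substantive assumption in models of centralized commitment. Against abundant identical rivals that offer at cost, one generator earns nothing, whereas two can earn a profit that additional rivals do not reduce. With uniform residual demands and adverse tie-breaking, that profit exists only because of make-whole payments. Thus, the mitigating role that these payments play in single-generator examples does not carry over to portfolios.

The results have limitations. The price-setting generator must be able to produce small quantities, so minimum output levels would restrict the strategy. So would other offers without fixed costs, which act as price ceilings. Proposition 2 concerns the offer of one generator and does not optimize a heterogeneous portfolio. We omit transmission and intertemporal constraints throughout. Finally, Proposition 3 covers pure strategies in one hour with known demand. With uncertain demand, rivals may lower their fixed-cost offers to compete for the spikes, and we do not determine how much of the profit in Corollary 1 would survive.

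## Appendix A. Proof of Proposition 3

We use the normalized units of Section 3, with $s=r/K$ and price $p$. Condition (14) becomes $m/(m-1+s)\le p\le1/s$. The offer that is $(0,0)$ in the original units becomes $(-\gamma,0)$, where $\gamma=c^vK/c^f$. We call it the *floor offer*. For a given solution, $P$ denotes the marginal generator's offered cost for producing $s$. Because $P\ge ps$, that generator earns $P-1$.

**Lemma 4.** *Suppose that $P>0$ and that a firm owns $h$ inframarginal generators. Let $h'=\min\{h,m-1\}$. The supremum of its profit over unilateral deviations is at least $h'(P/s-1)+P-1$.*

*Proof.* Let $I$ be the inframarginal set. For $i\notin I$ and $j\in I$, optimality gives:

$$B_i(s)\ge P,\qquad B_i(1)-b_j^v(1-s)\ge P.\tag{A.1}$$

The first inequality compares the solution with making $i$ marginal. The second compares it with making $i$ inframarginal and $j$ marginal.

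Let the firm submit floor offers for $h'$ of its inframarginal generators. Let it offer another generator, $\sigma$, at $(v,0)$, where $0<v<P/s$. Its remaining generators are outside $I$. For these, it raises to true cost any offer component that is below true cost. Inequalities (A.1) remain valid for $i,j\ne\sigma$.

Suppose for contradiction that $\sigma$ is uncommitted in the new solution, and let $\mu$ be the new marginal generator. If $\mu\notin I$, replacing it with $\sigma$ saves at least $P-vs>0$. If $\mu\in I$, some $i\notin I$ is now inframarginal. Decommitting $i$, raising $\mu$ to capacity, and making $\sigma$ marginal again saves at least $P-vs$. Both cases contradict optimality.

Thus, $\sigma$ is committed. By Lemma 1, the price is at least $v$ and the $h'$ generators are inframarginal. Each earns at least $v-1$, $\sigma$ earns at least $vs-1$, and make-whole payments protect the others from losses. Let $v\uparrow P/s$. ∎

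*Proof of necessity.* In an equilibrium, profits are non-negative, because a firm can offer at cost. Some firm has no committed generator.

No committed generator has an offered cost above $1$ at its output. Otherwise, the idle firm could offer all of its generators at $(0,1+\epsilon)$, with $\epsilon$ small enough to undercut that cost. Every optimal solution would then use this firm, which would earn a positive profit. Hence $ps\le P\le1$, which gives the upper limit, and each inframarginal generator earns at most $(p-1)^+$.

For the lower limit, suppose first that $P<1$. Let the marginal generator's owner have $h\le m-1$ inframarginal generators. Its profit lies between zero and $h(p-1)^++P-1$. Thus, $h\ge1$, $p>1$, and $P>0$. Lemma 4 then forces $P/s\le p$. Therefore:

$$0\le(m-1)(p-1)+ps-1,$$

which is the lower limit.

Suppose next that $P=1$. A firm with $h\ge1$ inframarginal generators earns at most $h(p-1)^+$. Lemma 4 and $h'/h\ge(m-1)/m$ give:

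$$p-1\ge\frac{m-1}{m}\cdot\frac{1-s}{s}\ge\frac{1-s}{m-1+s},$$

where the second inequality follows from $(m-1)^2\ge s$. This is again the lower limit. ∎

*Proof of sufficiency.* We use the pattern of one high and many low offers of von der Fehr and Harbord (1993). Take $p$ in the stated interval, so that $p>1$ and $P=ps\le1$. Firm 1 offers one generator at $(p,0)$ and submits floor offers for the other $m-1$. A further $q-m+1$ generators submit floor offers. All remaining generators offer $(0,P)$.

Every solution commits a generator without a floor offer, at an offered cost of at least $P$. Thus, every solution costs at least $P-\gamma q$. This cost is attained by running the $q$ floor generators at capacity and making firm 1's remaining generator marginal. No other admissible solution has zero fixed-cost offers, so the MO selects this one and the price is $p$. Firm 1 earns $(m-1)(p-1)+P-1\ge0$. Any other firm with $h$ floor offers earns $h(p-1)$.

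Consider a deviation by a firm with $h$ floor offers, and let $p'$ be the new price. The other firms hold at least $(n-1)m-q-1>q+1$ generators that offer $(0,P)$, so one of these is uncommitted. Hence every committed generator has an offered cost of at most $P$, and $p'\le P/s=p$.

If $p'\le1$, the deviator earns at most zero. If $p'>1$, the other firms' floor generators are inframarginal by Lemma 1. The deviator then has at most $h$ inframarginal generators, each earning at most $p-1$, and the marginal generator earns at most $P-1\le0$. If the deviator is firm 1, it owns the marginal generator, because no other firm has a positive energy offer. In every case, the deviation is unprofitable. ∎
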